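# Residuals and goodness-of-fit tests for pairwise interaction point processes with an arbitrary potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most Gibbs models fitted to point patterns assume that points interact in pairs, through a function of their distance. Existing residual tests examine a parametric family of such functions. We test the pairwise hypothesis itself, in dimension $d\ge2$, given only bounds on the range and the strength of the interaction. The potential is an arbitrary measurable function, and neither mixing nor uniqueness of the Gibbs measure is assumed. We construct residuals that are nevertheless asymptotically normal at the usual scale. They yield a test which has the prescribed level in finite windows, is consistent against every ergodic process violating the hypothesis, and detects many-body interactions at the optimal parametric rate. This is made possible by the curvature of spheres. On the line, or without isotropy, we exhibit a many-body process against which no valid test has power above its level. The same happens in the plane if the bound on the strength is removed.

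## 1 Introduction

The standard model for an interacting point pattern is the isotropic pairwise interaction process. Choosing it involves two decisions. The first is that there are no forces between three or more points. The second is the shape of the pair potential, which is usually taken from a convenient parametric family. When the fitted model is rejected, one would like to know whether another potential would do, or whether no pair potential can explain the data.

The main tools for checking a Gibbs model are the residuals of Baddeley, Turner, Møller and Hazelton [2]; see also [3]. Coeurjolly and Lavancier [8] proved their asymptotic normality without any mixing condition, and deduced $\chi^2$ tests for finite-dimensional families. They left the power of these tests open. Later work includes fast covariance estimation [10], a kernel test for a specified conditional intensity [21], and a functional limit theorem for the $K$-function at low activity [5]. Nonparametric estimators of the potential are studied in [11] and [1], where the pairwise structure is assumed. We know of no earlier valid test of that structure with the potential left unspecified.

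There is reason to doubt that such a test can have power. Without smoothness, the possible interaction functions do not form a totally bounded subset of any $L^p$ space, and the conditional intensity is a nonlinear functional of them. Conditional independence, a comparable factorization hypothesis, is untestable for continuous variables [20].

We show that in dimension $d\geq 2$ the pairwise hypothesis can be tested at the same rate as a parametric one. Our main result, Theorem 4, gives one test which is valid over the whole nonparametric class, is consistent against all ergodic alternatives, and detects a many-body term as soon as its strength is of larger order than $(\text{volume})^{-1/2}$. Theorem 5 shows that no valid test can be consistent against all alternatives if isotropy, the condition $d\ge2$, or the bound on the interaction is dropped.

The proof rests on two observations. First, the Georgii–Nguyen–Zessin formula implies that residuals are, in mean, Lipschitz functions of the interaction for a very weak norm, the supremum of its Fourier transform. This is an analogue of the counting lemma for the cut norm [17]. Second, Fourier transforms of radial functions decay when $d\ge2$, a mechanism familiar from Euclidean Ramsey theory [7]. As a result, an arbitrary bounded radial function can be estimated in this norm at the parametric rate. The estimator can then be plugged in, in the spirit of [4]. As in [8] and [15], conditional centring replaces mixing.

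Section 2 defines the model, the estimator and the residuals. Their asymptotic properties are stated in Section 3, and the tests are derived in Section 4. Section 5 contains the impossibility results. Proofs are collected in Section 6, apart from a moment bound and a central limit theorem given in Appendix A.

## 2 Background on pairwise interaction processes and definition of residuals

### 2.1 General notation

We assume $d\ge2$, except in Theorem 5(a). Let $B_r$ be the closed Euclidean ball of radius $r$ centred at $0$. Put $B=B_1$, $\Lambda\oplus r=\Lambda+B_r$ and $\Delta=[0,1)^d$. A *cell* is an integer translate of $\Delta$. For functions on $B$, we write $\langle u,f\rangle=\int_Buf$, and $\|\cdot\|_p$ is the $L^p$ norm.

Let $\Omega$ be the space of locally finite counting measures on $\mathbb R^d$, for which we use set notation. The restriction of $\varphi\in\Omega$ to $\Lambda$ is $\varphi_\Lambda$, and $|\varphi_\Lambda|$ is its number of points. For $F:\Omega\to\mathbb R$ we put $F(x,\varphi)=F(\varphi-x)$. The observed process is $\Phi$, and $\int_\Lambda F$ stands for $\int_\Lambda F(x,\Phi)\,dx$. Ergodic processes are understood to be stationary.

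### 2.2 Pairwise interaction point processes

A stationary process has *conditional intensity* $\lambda:\Omega\to[0,\infty)$ if the Georgii–Nguyen–Zessin formula [18]

$$\mathbf E\sum_{x\in\Phi}F(x,\Phi\setminus x)=\mathbf E\int F(x,\Phi)\lambda(x,\Phi)\,dx \tag{1}$$

holds for all measurable $F\ge0$ on $\mathbb R^d\times\Omega$. The associated Boltzmann weight is
$$w(y_1,\dots,y_k)=\prod_{i\le k}\lambda(y_i,\{y_1,\dots,y_{i-1}\}).$$

We suppose that an upper bound on the range is known, and take it as the unit of length. For $\theta=(z,g)$, with $z>0$ and $g:B\to\mathbb R$ Borel, set

$$\lambda_\theta(\varphi)=z\prod_{y\in\varphi_B}g(y), \tag{2}$$

and let $w_\theta$ be the corresponding weight. A stationary process is *pairwise* if it has conditional intensity $\lambda_\theta$ for some even $g\ge0$. It is *isotropic pairwise* if $g$ can be taken radial.

Fix $K\ge1$. The following assumption also allows many-body terms.

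**[Mod]** The process is stationary and has a conditional intensity $\lambda$ which depends only on $\varphi_B$ and satisfies $\lambda(\Phi)\le K$ a.s. Moreover $\lambda=\lambda_\theta$ on $\{|\varphi_B|\le1\}$, for some $\theta=(z,g)$ with $1/K\le z\le K$, $g$ radial and $0\le g\le K$.

The null hypothesis $\mathcal P_K$ is the set of laws satisfying **[Mod]** with $\lambda=\lambda_\theta$ everywhere. It contains every stationary Gibbs measure with $z\in[1/K,K]$ and a radial Borel function $0\le g\le1$. Any bounded radial $g\geq0$ with a hard core is covered when $K$ is large enough.

### 2.3 Estimation of the interaction and definition of residuals

For $s\ge0$, let $\omega_s(y)$ be the average of $\cos(s\,e\cdot y)$ over unit vectors $e$. Since $d\ge2$, the classical bounds on Bessel functions give

$$|\omega_s(y)|+|\partial_s\omega_s(y)|\le C_d(1+s|y|)^{-1/2},\qquad y\in B. \tag{3}$$

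For a finite signed measure $\nu$ on $B$, put $\|\nu\|_*=\sup_{s\geq0}|\nu(\omega_s)|$. We identify a function $u$ with the measure $u(y)dy$. If $u$ is radial, $\|u\|_*$ is the supremum norm of its Fourier transform.

Let $M=2K$, and let $\Theta$ be the set of pairs $(z,g)$ with $1/M\le z\le M$, $g$ radial and $|g|\le M$. We equip it with
$$\mathsf d(\theta',\theta'')=|z'-z''|+\|g'-g''\|_*.$$
This space is compact. Indeed, any sequence $(g_i)$ has a weak-$*$ convergent subsequence in $L^\infty(B)$. Along it the functions $s\mapsto\langle g_i,\omega_s\rangle$ converge pointwise. They are equi-Lipschitz and uniformly $O(s^{-1/2})$ by (3), so they converge uniformly.

Let $\chi(\varphi)=\mathbf 1\{\varphi_{B_2}=\emptyset\}$. We measure the empty space, the isolated points and the isolated pairs by

$$A_0(\Lambda)=\int_\Lambda\chi,\qquad A_1(\Lambda)=\sum_{x\in\Phi_\Lambda}\chi(x,\Phi\setminus x),$$

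$$A_2(\Lambda;f)=\sum_{x\in\Phi_\Lambda}\ \sum_{y\in(\Phi\setminus x)_{x+B}}f(y-x)\,\chi(x,\Phi\setminus\{x,y\}).$$

Let $\hat z$ be the point of $[1/M,M]$ closest to $A_1/A_0$. This ratio is the estimator of Coeurjolly and Morsli [9]. Define a measure on $B$ by

$$\mu(f)=\frac{A_2(\Lambda;f)}{\hat z^2A_0(\Lambda)}, \tag{4}$$

with $\hat z=1$ and $\mu=0$ if $A_0=0$. Finally, let $\hat g$ minimize $\|g'-\mu\|_*$ over radial $g'$ with $|g'|\le M$, up to an error $1/|\Lambda|$. For measurability, we take the first suitable element in a list of the radial step functions with rational values and break points.

The process is observed in $W_n=[-n,n)^d$, $n\ge9$. With $\ell_n=\lceil\sqrt n\,\rceil$, consider the two eroded halves

$$\Lambda_n^+=[\ell_n,n-\ell_n)\times[-n+\ell_n,n-\ell_n)^{d-1},\qquad\Lambda_n^-=\Lambda_n^+-(n,0,\dots,0).$$

Each has volume $v_n\sim|W_n|/2$. Let $\hat\theta_n^\pm$ be the estimator $(\hat z,\hat g)$ computed on $\Lambda_n^\pm$. Following the sample-splitting device of [19], we fit on one half and evaluate on the other:

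$$R_n^\pm(h)=\int_{\Lambda_n^\pm}h\,\lambda_{\hat\theta_n^\mp}-\sum_{x\in\Phi_{\Lambda_n^\pm}}h(x,\Phi\setminus x),\qquad R_n=R_n^++R_n^-. \tag{5}$$

The test functions satisfy the following condition.

**[H]** The function $h$ depends only on $\varphi_{B_\rho}$, for some $\rho\ge1$. For every $\varphi$, the map $y\mapsto h(\varphi\cup y)$ is of class $C^{d+1}$. Its derivatives of orders $0,\dots,d+1$, as well as $h(\varphi)$, are bounded in absolute value by $\|h\|\,2^{|\varphi_B|}$, for a finite constant $\|h\|$.

Examples are $h=1$, which gives the raw residuals, and $h(\varphi)=\exp(-\sum_{y\in\varphi}f(y))$ with $f\ge0$ smooth and compactly supported. The residuals (5) are computable from $\Phi_{W_n}$ when $\rho\le\ell_n$.

## 3 Asymptotic properties

### 3.1 Uniform control of the residuals

**Proposition 1.** *There is a constant $C_0$, depending only on $d$ and $K$, such that under* **[Mod]** *and* **[H]**, *for all $n\ge9$, we have $\mathbf E\,\mathsf d(\hat\theta_n^\pm,\theta)\le C_0v_n^{-1/2}$ and*

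$$\mathbf E\Big|R_n^\pm(h)-\int_{\Lambda_n^\pm}h\,(\lambda_\theta-\lambda)\Big|\le C_0\,\rho^{d/2}\|h\|\,v_n^{1/2}. \tag{6}$$

Under the null hypothesis the integral in (6) vanishes. The residuals then have the same order of magnitude as if $g$ were known.

### 3.2 Asymptotic normality

Let $I_h(\Lambda)=\int_\Lambda h\lambda-\sum_{x\in\Phi_\Lambda}h(x,\Phi\setminus x)$ be the innovation, and put

$$U(\Lambda)=A_1(\Lambda)-zA_0(\Lambda),\qquad U_f(\Lambda)=A_2(\Lambda;f)-z^2\langle g,f\rangle A_0(\Lambda). \tag{7}$$

Let $p=\mathbf E\chi(\Phi)$ and $b=\mathbf E[h(\Phi)\lambda_\theta(\Phi)]$. Let $\psi$ be the spherical average of the bounded function
$$y\mapsto\mathbf E[h(\Phi\cup y)\lambda_\theta(\Phi)\lambda_\theta(y,\Phi)],\qquad y\in B.$$
The linearized residual is

$$Z_h=I_h+\frac{b-2\langle g,\psi\rangle}{zp}\,U+\frac1{z^2p}\,U_\psi. \tag{8}$$

**Theorem 2.** *Let $P\in\mathcal P_K$ be ergodic and let $h$ satisfy* **[H]**. *Then $R_n(h)=Z_h(\Lambda_n^+\cup\Lambda_n^-)+o_P(v_n^{1/2})$, and*

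$$|W_n|^{-1/2}R_n(h)\xrightarrow{d}\mathcal N(0,\sigma^2(h)),\qquad\sigma^2(h)=\int\mathbf E[Z_h(\Delta)Z_h(x+\Delta)]\,dx.$$

*If $h=1$ and $g>0$, then $\sigma^2(h)>0$.*

The variable $Z_h$ plays the role of $R_\infty$ in [8], with a ball of $L^\infty$ in place of a finite-dimensional parameter set.

## 4 Goodness-of-fit tests for the pairwise hypothesis

### 4.1 Quadrat-type test

Divide the observation region into $J\ge2$ disjoint integer translates of $W_n$, and compute $R_n(h)$ separately in each. Let $\bar R_n$ and $s_n^2$ be the sample mean and the unbiased sample variance of the $J$ values. As in [14], no estimate of $\sigma^2(h)$ is needed.

**Corollary 3.** *Under the assumptions of Theorem 2, if $\sigma^2(h)>0$, then $\sqrt J\,\bar R_n/s_n$ converges in distribution to Student's law with $J-1$ degrees of freedom.*

*Proof.* By stationarity, the expansion in Theorem 2 holds in each quadrat. By Lemma 8(b), the $J$ normalized residuals converge jointly to independent $\mathcal N(0,\sigma^2(h))$ variables. ∎

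### 4.2 Omnibus test

Choose a countable family $(f_j)_{j\ge1}$ of smooth, nonnegative, compactly supported functions which contains $0$ and is closed under addition. We require that, for every integer $\rho\geq1$, each continuous $f\ge0$ supported in $B_\rho$ be a uniform limit of members supported in $B_\rho$. Put $h_j(\varphi)=\exp(-\sum_{y\in\varphi}f_j(y))$, let $\rho_j\geq1$ be its range, and define

$$T_n=v_n^{-1/2}\sum_{j\le n,\ \rho_j\le\ell_n}\frac{|R_n^+(h_j)|+|R_n^-(h_j)|}{2^j\rho_j^{d/2}\|h_j\|}. \tag{9}$$

For a level $\alpha\in(0,1)$, the procedure is as follows.

- **Step 1.** Compute $\hat\theta_n^+$ and $\hat\theta_n^-$.
- **Step 2.** Compute the residuals (5) and the statistic (9).
- **Step 3.** Reject the pairwise hypothesis if $T_n>2C_0/\alpha$.

We measure its sensitivity by adding a small many-body energy to a pairwise model.

**[Alt]** The laws $Q_n$ satisfy **[Mod]** with a fixed $\theta$ and with conditional intensities $\lambda_n=\lambda_\theta e^{-t_nV}$, where $0<t_n\le1$. The function $V$ depends only on $\varphi_B$, vanishes when $|\varphi_B|\le1$, and satisfies $|V(\varphi)|\le C_V2^{|\varphi_B|}$. For some $k$, the set of $y\in B^k$ with $V(\{y_1,\dots,y_k\})\ne0$ and $w_\theta(y_1,\dots,y_k,0)>0$ has positive measure.

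The last condition only says that $V$ acts on configurations which can occur. An example is Geyer's triplet energy [12] added to any radial interaction $0<g\le1$.

**Theorem 4.** *Let $d\ge2$ and $K\ge1$.*

*(a) For every $n\ge9$ and every $P\in\mathcal P_K$, the test rejects with probability at most $\alpha$.*

*(b) Under every ergodic point process which is not isotropic pairwise, $T_n\to\infty$ in probability.*

*(c) Under* **[Alt]**, *if $t_n|W_n|^{1/2}\to\infty$, then $T_n\to\infty$ in $Q_n$-probability.*

*(d) Under* **[Alt]** *with $g=1$, if $t_n|W_n|^{1/2}\to0$, then every sequence of tests based on $\Phi_{W_n}$ with level $\alpha$ under the Poisson process of intensity $z$ has limiting power at most $\alpha$.*

**Remark 1.** The alternative in (b) need not be Gibbs, mixing, or even of finite intensity. By (d), the rate in (c) cannot be improved in general, even when $\theta$ and $V$ are known.

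**Remark 2.** The constant $C_0$ produced by the proof is large, so this test is conservative. Isolated pairs are also rare in dense patterns. Theorem 4 identifies what can be detected and at which rate, and we make no claim about efficient constants.

## 5 The anisotropic and unbounded cases

A *test* is a measurable function $\tau:\Omega\to[0,1]$ of the configuration in some bounded window. We say that $Q$ is *undetectable* from a class $\mathcal N$ if $\mathbf E_Q\tau\le\sup_{P\in\mathcal N}\mathbf E_P\tau$ for every test $\tau$. Power against $Q$ then never exceeds the level, however large the window.

**Theorem 5.** *(a) Let $d\ge1$ and let $z>0$ be small enough. There is an ergodic process which is not pairwise, but is undetectable from the class of pairwise processes with activity $z$ and $0\le g\le1$.*

*(b) Let $d=2$. There is an ergodic process which satisfies* **[Mod]** *for some $K$ and is not pairwise, but is undetectable from $\bigcup_{K\geq1}\mathcal P_K$.*

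On the line, even functions are radial. Thus (a) shows that Theorem 4 needs both isotropy and $d\ge2$. Part (b) shows that the test has to depend on $K$.

## 6 Proofs

In Sections 6.1 and 6.2, the constants $C,c>0$ depend only on $d$ and $K$. Later they may depend on other fixed objects, but never on $n$. Ergodic averages over boxes converge in $L^1$ by the mean ergodic theorem.

### 6.1 Preliminaries

Under **[Mod]**, formula (1) also holds with $\min(\lambda,K)$ in place of $\lambda$. Iterating it gives, for bounded $\Lambda$, $a\ge1$ and $F\ge0$,

$$\mathbf E\big(a^{|\Phi_\Lambda|}\mid\Phi_{\Lambda^c}\big)\le e^{(a-1)K|\Lambda|},\qquad\mathbf EF(\Phi_\Lambda)\le\sum_{k\geq0}\frac{K^k}{k!}\int_{\Lambda^k}F(\{y_1,\dots,y_k\})\,dy. \tag{10}$$

It also shows that $q(\Phi)=P(\Phi_{B_2}=\emptyset\mid\Phi_{B_2^c})$, the inverse of a partition function, depends only on $\Phi_{B_3}$ and is at least $2c_0:=e^{-K|B_2|}$. Finally, let $\mathcal A$ be a Borel set of $k$-point configurations in $B$, and let $r\ge2$. Then

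$$P(\Phi_{B_r}\in\mathcal A\mid\Phi_{B^c})=w(\mathcal A)\,P(\Phi_{B_r}=\emptyset\mid\Phi_{B^c}),\qquad w(\mathcal A)=\frac1{k!}\int_{\mathcal A}w(y)\,dy. \tag{11}$$

This last identity holds for any conditional intensity of range one.

We now use the notion of a centred measure $Z$, and its size $[Z]$, from Appendix A. By (1) and (10), $I_h$ is centred with range $\rho$, and $[I_h]\le C\|h\|$. The measure $U=-I_\chi$ is centred with range $2$, and $[U]\le C$.

Let $F$ be a bounded function of $\Phi$ outside $\Lambda\oplus2$. On $\{\chi(x,\Phi)=1\}$ and for $y\in x+B$, we have $\lambda(y,\Phi)=z$ and $\lambda(x,\Phi\cup y)=zg(y-x)$. Two applications of (1) therefore give
$$\mathbf E[FA_2(\Lambda;f)]=z^2\langle g,f\rangle\,\mathbf E[FA_0(\Lambda)].$$
Hence $U_f$ is centred with range $2$. Only a bounded number of points of $\Delta$ can have at most one neighbour within distance $2$. So $A_2(\Lambda;f)^4\le CA_2(\Delta;f^4)$ for $\Lambda\subset\Delta$, and $[U_f]\le C\|f\|_4$.

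The measure $\Lambda\mapsto\int_\Lambda(\chi-q)$ is centred with range $3$. By Lemma 8(a),

$$P\big(A_0(\Lambda_n^\pm)<c_0v_n\big)\le Cv_n^{-2}. \tag{12}$$

### 6.2 Proof of Proposition 1

By symmetry we treat $\hat\theta_n^-=(\hat z,\hat g)$ and $R_n^+$.

*First step: the estimator.* All statistics in this step are computed on $\Lambda_n^-$. Let $G_n=\{A_0\ge c_0v_n\}$ and $\varepsilon=\mu-g$. On $G_n$ we have $|\hat z-z|\le|U|/A_0$ and

$$\varepsilon(f)=\frac{U_f}{\hat z^2A_0}+\Big(\frac{z^2}{\hat z^2}-1\Big)\langle g,f\rangle. \tag{13}$$

Lemma 8(a) yields, for every bounded Borel $f$,

$$\mathbf E[\mathbf 1_{G_n}(\hat z-z)^4]\le Cv_n^{-2},\qquad\mathbf E[\mathbf 1_{G_n}\varepsilon(f)^4]\le Cv_n^{-2}\|f\|_4^4. \tag{14}$$

Every $C^1$ function $X$ on $[0,\infty)$ satisfies $\sup X^4\le3\int_0^\infty(X^4+X'^4)$. Hence, for a family $(f_s)$ that is $C^1$ in $s$, with $f_s$ and $\partial_sf_s$ uniformly bounded,

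$$\mathbf E\Big[\mathbf 1_{G_n}\sup_{s\geq0}\varepsilon(f_s)^4\Big]\le Cv_n^{-2}\int_0^\infty\big(\|f_s\|_4^4+\|\partial_sf_s\|_4^4\big)\,ds. \tag{15}$$

For $f_s=\omega_s$, (3) bounds this integral by a multiple of
$$\int_B\int_0^\infty(1+s|y|)^{-2}\,ds\,dy=\int_B|y|^{-1}dy,$$
which is finite because $d\ge2$. By the definition of $\hat g$,
$$\|\hat g-g\|_*\le2\|\varepsilon\|_*+1/v_n.$$
Since $\mathsf d$ is bounded on $\Theta$, (12), (14) and (15) give $\mathbf E\,\mathsf d(\hat\theta_n^-,\theta)\le Cv_n^{-1/2}$.

*Second step: continuity of the residuals.* The following lemma is deterministic.

**Lemma 6.** *Let $h$ satisfy* **[H]**, *let $\theta',\theta''\in\Theta$, let $D$ be a cell and let $D'=D\oplus1$. Put*
$$\beta(\varphi)=C\|h\|(2M)^{|\varphi_{D'}|}\,\mathsf d(\theta',\theta'').$$
*There is a function $\kappa\ge0$ such that, for all $\varphi$,*

$$\Big|\int_D h(x,\varphi)(\lambda_{\theta''}-\lambda_{\theta'})(x,\varphi)\,dx\Big|\le\beta(\varphi)+\sum_{y\in\varphi_{D'}}\kappa(y,\varphi\setminus y),\qquad\int_{D'}\kappa(y,\varphi)\,dy\le\beta(\varphi). \tag{16}$$

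*Proof.* Replacing $z''$ by $z'$ changes the integral by at most $\beta(\varphi)$, so we may assume $z''=z'$. Let $u=g''-g'$, extended by zero outside $B$, and let $\lambda^t=\lambda_{(z',g'+tu)}$. Then
$$\partial_t\lambda^t(x,\varphi)=\sum_{y\in\varphi}u(y-x)\lambda^t(x,\varphi\setminus y).$$
The first inequality therefore holds with $\kappa=\int_0^1|\kappa_t|\,dt$, where

$$\kappa_t(y,\varphi)=\int_Dh(x,\varphi\cup y)\,u(y-x)\,\lambda^t(x,\varphi)\,dx.$$

Multiply $y\mapsto h(\varphi\cup y)$ by a fixed smooth function equal to $1$ on $B$ and supported in $(-\pi,\pi)^d$, and expand the product in a Fourier series. For $y\in B$ this gives
$$h(\varphi\cup y)=\sum_{k\in\mathbb Z^d}c_k(\varphi)e^{ik\cdot y},\qquad|c_k(\varphi)|\le C\|h\|2^{|\varphi_B|}(1+|k|)^{-d-1}.$$
Thus $\kappa_t(\cdot,\varphi)=\sum_ku_k*a_k$, with $u_k(y)=u(y)e^{ik\cdot y}$ and $a_k(x)=\mathbf 1_D(x)c_k(x,\varphi)\lambda^t(x,\varphi)$.

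The Fourier transform of $u_k$ is a translate of that of $u$. By Plancherel's theorem, $\|u_k*a_k\|_2\le\|u\|_*\|a_k\|_2$. We sum over $k$, use $|\lambda^t(\varphi)|\le M^{1+|\varphi_B|}$, and apply the Cauchy–Schwarz inequality on $D'$. This gives the second inequality. ∎

Let $\mathcal F_n$ be the $\sigma$-field generated by $\Phi_{\Lambda_n^-\oplus2}$, and let $\theta',\theta''$ be $\mathcal F_n$-measurable. If $D\subset\Lambda_n^+$, inserting a point in $D'$ changes neither these parameters nor any event of $\mathcal F_n$. We can therefore apply (1) conditionally on $\mathcal F_n$ to the sum in (16). Using $\lambda\le K$ and (10), and summing over cells, we obtain

$$\mathbf E\Big(\Big|\int_{\Lambda_n^+}h(\lambda_{\theta''}-\lambda_{\theta'})\Big|\ \Big|\ \mathcal F_n\Big)\le C\|h\|\,v_n\,\mathsf d(\theta',\theta''). \tag{17}$$

To conclude, write
$$R_n^+(h)-\int_{\Lambda_n^+}h(\lambda_\theta-\lambda)=I_h(\Lambda_n^+)+\int_{\Lambda_n^+}h(\lambda_{\hat\theta_n^-}-\lambda_\theta).$$
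Lemma 8(a) bounds the first term on the right. The second is bounded by (17) and the first step. ∎

### 6.3 Proof of Theorem 2

We keep the notation of Section 6.2. A family $X_{n,m}$ is called *negligible* if
$$\lim_{m\to\infty}\limsup_{n\to\infty}P(v_n^{1/2}|X_{n,m}|>\delta)=0\quad\text{for all }\delta>0.$$

*First step: reduction to finite dimension.* Cut $B$ into concentric shells $S_1,\dots,S_m$ of equal width, and let $\Pi_m$ be the operator of averaging on each shell. Put
$$\varepsilon_m=\sum_{i\le m}\frac{\varepsilon(\mathbf 1_{S_i})}{|S_i|}\mathbf 1_{S_i},$$
so that $\langle\varepsilon_m,f\rangle=\varepsilon(\Pi_mf)$.

Apply (15) to $f_s=\omega_s-\Pi_m\omega_s$. The operator $\Pi_m$ contracts $L^4$ and converges strongly to the identity on radial functions. By dominated convergence, the integral in (15) tends to $0$ as $m\to\infty$. So $\|\varepsilon-\varepsilon_m\|_*$ is negligible.

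For fixed $m$, (14) gives $\|\varepsilon_m\|_\infty=O_P(v_n^{-1/2})$. Hence $\theta_m=(\hat z,g+\varepsilon_m)$ belongs to $\Theta$ on an event of $\mathcal F_n$ whose probability tends to one. On this event, the definition of $\hat g$ implies $\|\hat g-\mu\|_*\le\|\varepsilon_m-\varepsilon\|_*+1/v_n$. Therefore
$$\mathsf d(\hat\theta_n^-,\theta_m)\le2\|\varepsilon-\varepsilon_m\|_*+1/v_n.$$
By (17) and the conditional Markov inequality, $v_n^{-1}\int_{\Lambda_n^+}h(\lambda_{\hat\theta_n^-}-\lambda_{\theta_m})$ is negligible.

*Second step: linearization.* For fixed $m$, expand $h\lambda_{\theta_m}$ around $\theta$ in its $m+1$ real parameters. The second derivatives are bounded by $C^{1+|\Phi_B|}$, so the remainder integrated over $\Lambda_n^+$ is $O_P(1)$. The derivative in $z$ has mean $b/z$. By (1), the derivative in a radial direction $u$ has mean
$$\mathbf E\sum_{y\in\Phi_B}h(\Phi)u(y)\lambda_\theta(\Phi\setminus y)=\langle u,\psi\rangle.$$
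The ergodic theorem then gives

$$v_n^{-1}\int_{\Lambda_n^+}h(\lambda_{\theta_m}-\lambda_\theta)=\frac bz(\hat z-z)+\varepsilon(\Pi_m\psi)+o_P(v_n^{-1/2}).$$

By (14), $\varepsilon(\Pi_m\psi-\psi)$ is negligible. Letting $n$ and then $m$ tend to infinity, we get

$$R_n^+(h)=I_h(\Lambda_n^+)+v_n\Big[\frac bz(\hat z-z)+\varepsilon(\psi)\Big]+o_P(v_n^{1/2}).$$

Now $A_0/v_n\to p>0$ in probability, and $\hat z-z=U/A_0$ with probability tending to one. By (13), the middle term equals $(Z_h-I_h)(\Lambda_n^-)+o_P(v_n^{1/2})$. Adding the symmetric expansion of $R_n^-(h)$ proves the first assertion. The second follows from Lemma 8(b).

*Third step: positivity.* Let $h=1$ and $g>0$. Then $Z_h$ has range $2$, and $Z_h(B_3)+|\Phi_{B_3}|$ is a bounded random variable. Let $\mathcal A$ be the set of all $k$-point configurations in $B$, so that $w(\mathcal A)>0$. Put
$$\zeta(\varphi)=\mathbf 1\{\varphi_{B_3}\in\mathcal A\}-w(\mathcal A)\mathbf 1\{\varphi_{B_3}=\emptyset\}.$$
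By (11), $\mathbf E(\zeta(\Phi)\mid\Phi_{B^c})=0$. Hence, for bounded $\Lambda\supset B_3$,
$$\mathbf E[\zeta(\Phi)Z_h(\Lambda)]=\mathbf E[\zeta(\Phi)Z_h(B_3)]=w(\mathcal A)P(\Phi_{B_3}=\emptyset)\,(-k+O(1)).$$
Fix $k$ so large that this is nonzero. The covariance of $Z_h(W_n)$ and $\int_{W_{n-3}}\zeta$ is then of exact order $|W_n|$. The variance of the latter variable is $O(|W_n|)$ by Lemma 8(a). The Cauchy–Schwarz inequality gives $\sigma^2(h)>0$. ∎

### 6.4 Proof of Theorem 4

Let $\mathcal H$ be the linear span of the $h_j$. It is an algebra of bounded functions which contains the constants and generates the $\sigma$-field of $\Omega$. Residuals are linear in $h$, so for each $h\in\mathcal H$ and all large $n$,

$$|R_n^+(h)|\le C_hv_n^{1/2}T_n. \tag{18}$$

**(a)** By (6), $\mathbf ET_n\le2C_0$ under $\mathcal P_K$. Markov's inequality gives the result.

**(b)** Let $Q$ be ergodic. Suppose that, for some $a<\infty$, $Q(T_n\le a)$ stays bounded away from zero along a subsequence. We prove that $Q$ is isotropic pairwise.

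*First step: $Q$ has a conditional intensity.* Define the reduced Palm measure
$$\mathsf C(F)=\mathbf E\sum_{x\in\Phi_\Delta}F(x,\Phi\setminus x).$$
By the refined Campbell theorem, (1) is equivalent to $\mathsf C=\lambda Q$.

Choose $h_*$ among the $h_j$ with $0<h_*(\varphi)\le(2M)^{-|\varphi_B|}$, and let $\mathcal H_*=h_*\mathcal H\subset\mathcal H$. Put $\bar\lambda(\varphi)=M^{1+|\varphi_B|}$, which bounds $|\lambda_{\theta'}|$ for all $\theta'\in\Theta$. For $h\in\mathcal H_*$, the function $h\bar\lambda$ is bounded. So is $\sum_{x\in\Phi_\Delta}|h(x,\Phi\setminus x)|$, as one sees by cutting $\Delta$ into pieces of diameter at most one.

By (18), on $\{T_n\le a\}$,
$$\Big|\sum_{x\in\Phi_{\Lambda_n^+}}h(x,\Phi\setminus x)\Big|\le\int_{\Lambda_n^+}|h|\bar\lambda+C_h\,a\,v_n^{1/2}.$$
After division by $v_n$, both sides converge in probability to constants. Hence $|\mathsf C(h)|\le\mathbf E[|h|\bar\lambda]$ for all $h\in\mathcal H_*$.

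The Hahn–Banach theorem in $L^1(\bar\lambda Q)$ provides a function $\lambda$ with $|\lambda|\le\bar\lambda$ and $\mathsf C(h)=\mathbf E[h\lambda]$ on $\mathcal H_*$. The finite signed measures $h_*\mathsf C$ and $h_*\lambda Q$ agree on $\mathcal H$, so they are equal by the monotone class theorem. Thus $Q$ has a conditional intensity $\lambda\le\bar\lambda$.

*Second step: continuity under $Q$.* Let $h\in\mathcal H_*$, and let $\theta',\theta''$ be $\mathcal F_n$-measurable with $\mathsf d(\theta',\theta'')\le\delta$. For a cell $D\subset\Lambda_n^+$, split according to whether $|\Phi_{D\oplus2}|\le m$. On this event we use (16) and (1), noting that $\lambda(y,\Phi)\le M^{1+m}$ for $y\in D\oplus1$. On its complement we use the boundedness of $h\bar\lambda$. This gives

$$v_n^{-1}\,\mathbf E\Big|\int_{\Lambda_n^+}h(\lambda_{\theta''}-\lambda_{\theta'})\Big|\le\inf_m\big\{C_{h,m}\,\delta+C_h\,Q(|\Phi_{\Delta\oplus2}|>m)\big\}. \tag{19}$$

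The right-hand side does not depend on $n$ and tends to $0$ with $\delta$. In particular, $r_h(\theta')=\mathbf E[h\lambda_{\theta'}]-\mathsf C(h)$ is uniformly continuous on $\Theta$.

*Third step: compactness.* Replace $\hat\theta_n^-$ by a nearest point of a finite $\delta$-net of $\Theta$. The error is controlled by (19), and the ergodic theorem applies at each point of the net. Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$v_n^{-1}R_n^+(h)-r_h(\hat\theta_n^-)\to0\quad\text{in }L^1(Q).$$
Together with (18), this shows that any finitely many of the closed sets $\{\theta'\in\Theta:|r_h(\theta')|\le\eta\}$, with $h\in\mathcal H_*$ and $\eta>0$, have a common point. Since $\Theta$ is compact, some $\theta'=(z',g')$ lies in all of them.

As in the first step, it follows that $\mathsf C=\lambda_{\theta'}Q$. In particular $\lambda_{\theta'}\ge0$ a.s., so $\lambda_{\theta'}=\lambda_{(z',|g'|)}$ a.s. Hence $Q$ is isotropic pairwise.

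**(c)** We have $\operatorname{sgn}(V)(\lambda_\theta-\lambda_n)=|\lambda_\theta-\lambda_n|$ and, $Q_n$-a.s.,

$$|\lambda_\theta-\lambda_n|\le t_n|V|\max(\lambda_\theta,\lambda_n)\le Ct_nM^{|\Phi_B|}. \tag{20}$$

By **[Alt]**, there is a set $\mathcal A$ of $k$-point configurations in $B$, of positive measure, on which $|V|$, $\lambda_\theta$ and $w_\theta$ are bounded away from zero. The function $V$ is bounded on configurations of at most $k$ points. So $|\lambda_\theta-\lambda_n|\ge ct_n$ on $\mathcal A$, and the weight $w_n$ of $\lambda_n$ satisfies $c\le w_n(\mathcal A)\le C$.

By (11), the function $\mathbf 1\{\varphi_{B_2}\in\mathcal A\}-w_n(\mathcal A)\chi(\varphi)$ is the density of a centred measure of bounded size. Lemma 8(a) and (12) then provide $c_1>0$ such that

$$Q_n\Big(\int_{\Lambda_n^+}|\lambda_\theta-\lambda_n|\ge3c_1t_nv_n\Big)\to1.$$

Let $\eta>0$. By the monotone class theorem, $\operatorname{sgn}V$ can be approximated in $L^1$, for any finite measure on configurations in $B_2$, by elements of $\mathcal H$ of range $2$. By the second bound in (10), we can thus choose $h\in\mathcal H$ with
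$$\mathbf E_{Q_n}\big[|h-\operatorname{sgn}V|\,M^{|\Phi_B|}\big]\le\eta\quad\text{for all }n.$$
By (20) and Markov's inequality, $\int_{\Lambda_n^+}h(\lambda_\theta-\lambda_n)\ge2c_1t_nv_n$ with probability at least $1-C\eta-o(1)$, where $C$ does not depend on $h$.

Since $t_nv_n^{1/2}\to\infty$, (6) gives $R_n^+(h)\ge c_1t_nv_n$ with probability at least $1-C\eta-o(1)$. By (18), $\limsup_nQ_n(T_n\le a)\le C\eta$ for every $a$. As $\eta$ is arbitrary, (c) follows.

**(d)** Let $P_0$ be the Poisson law of intensity $z$ on $W_n$. By (10), the law of $\Phi_{W_n}$ under $Q_n$ has a density $F$ with respect to $P_0$. By (1),
$$zF(\varphi\cup x)=\tilde\lambda_x(\varphi)F(\varphi)\quad\text{a.e.},\qquad\text{where }\tilde\lambda_x=\mathbf E_{Q_n}(\lambda_n(x,\Phi)\mid\Phi_{W_n}).$$
The Poincaré inequality for Poisson processes [22, Theorem 18.7] states that $\operatorname{Var}G\le z\int\mathbf E(G(\Phi\cup x)-G(\Phi))^2dx$ for $G\in L^2(P_0)$. With $G=\sqrt F$, Jensen's inequality, (20) and (10) give

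$$1-\big(\mathbf E_{P_0}\sqrt F\big)^2\le\int_{W_n}\mathbf E_{Q_n}\big(\tilde\lambda_x^{1/2}-z^{1/2}\big)^2dx\le\frac{|W_n|}z\,\mathbf E_{Q_n}(\lambda_n-z)^2\le Ct_n^2|W_n|.$$

The Hellinger distance tends to zero, and hence so does the total variation distance. ∎

### 6.5 Proof of Theorem 5

We use the following known consequence of disagreement percolation [13, 16].

**Lemma 7.** *There is $z_d>0$ with the following property. Consider marked points in $\mathbb R^d$, with a mark intensity measure of total mass at most $z_d$. Let the pair interaction function be translation invariant, take values in $[0,1]$, and equal $1$ at distances greater than $2$. Then there is a unique Gibbs measure, and it is ergodic.*

*Moreover, let $W$ be bounded. Consider the finite Gibbs measure with empty boundary condition on any spatially bounded set of marked points containing all those located in $W\oplus r$. The total variation distance on $W$ between the two measures tends to $0$ as $r\to\infty$, uniformly in the mark measure and the interaction.*

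The distance is bounded by a connection probability in a subcritical Boolean model of intensity $z_d$, which accounts for the uniformity. Given a test $\tau$, it therefore suffices to approximate its expectation in a fixed large cube $\Gamma$. For a weight $w$, this expectation is $\Xi_w(\tau)/\Xi_w(1)$, where

$$\Xi_w(\tau)=\sum_{k\geq0}\frac1{k!}\int_{\Gamma^k}\tau(\{x_1,\dots,x_k\})\,w(x)\,dx.$$

**(a)** Take $z\le z_d$. Let $P_\xi$ be the pairwise process with $g(y)=(1+\cos\xi\cdot y)/2$, and let $w_\xi$ be its weight. Consider also the marked process with activity $z$, uniform angular marks $\vartheta_i$, and interaction $(1+\cos(\vartheta_i-\vartheta_j))/2$ between points within distance one. Let $Q$ be its law after the marks are erased. It is ergodic, and its finite-volume weight is

$$w(x_1,\dots,x_k)=z^k\int_{[0,2\pi)^k}\prod_{i<j,\ |x_i-x_j|\le1}\frac{1+\cos(\vartheta_i-\vartheta_j)}2\,\frac{d\vartheta}{(2\pi)^k}.$$

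The product is a trigonometric polynomial in $\vartheta$. We obtain $w$ by keeping its constant term, and $w_\xi$ by substituting $\vartheta_i=\xi\cdot x_i$. By the Riemann–Lebesgue lemma and dominated convergence, $\Xi_{w_\xi}(\tau)\to\Xi_w(\tau)$ as $|\xi|\to\infty$. Lemma 7 then gives $\mathbf E_{P_\xi}\tau\to\mathbf E_Q\tau$, so $Q$ is undetectable.

Suppose that $Q$ were pairwise with parameter $\theta'$. Compare (11) with the same formula for the marked process. Void probabilities are positive, so $w_{\theta'}=w$ a.e. on each $B^k$. The cases $k=1,2$ force $z'=z$ and $g'=1/2$. But for three mutually adjacent points, $w=5z^3/32$ while $w_{\theta'}=z^3/8$. So $Q$ is not pairwise.

**(b)** Let $\mathcal I=[0.3,0.45]$. For a bounded Borel $f\ge0$ on $\mathcal I$ with $\int f=|\mathcal I|$, put $g_f(y)=f(|y|)$ if $|y|\in\mathcal I$, and $g_f=0$ elsewhere in $B$. In a configuration with $w_{(z,g_f)}>0$, the relation $|x-y|\le1$ is transitive, because two steps have total length at most $0.9$. Call its classes *molecules*. Let $\tilde w_f$ equal $w_{(z,g_f)}$ if every molecule has at most three points, and $0$ otherwise.

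Triangles with sides in $\mathcal I$ are uniformly nondegenerate. For molecules of two or three points, Lebesgue measure therefore has a bounded density in the coordinates given by position, orientation and side lengths. This has two consequences.

1. Viewed as points marked by their shapes, the molecules form a hard-core process of range less than $2$. Its mark measure has mass at most $Cz$ for $z\le1$, uniformly in $f$. We fix $z$ so small that Lemma 7 applies, and denote by $P_f$ the law of the union of the molecules.
2. The quantity $\Xi_{\tilde w_f}(\tau)$ is a finite sum of terms $\int_{\mathcal I^k}Ff^{\otimes k}$, with bounded Borel functions $F$ that do not depend on $f$. The sum is finite because of the hard core.

Passing to the limit in the finite-volume version of (1) shows that $P_f$ has the bounded conditional intensity $\lambda_{(z,g_f)}(\varphi)\mathbf 1\{|\varphi_B|\le2\}$.

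Let $Q$ be the process $P_f$ with $f=1$. It is ergodic and satisfies **[Mod]** with $K=1/z$. If it were pairwise, (11) would force its parameter to be $(z,g_1)$. But near a square of side $0.31$, we have $w_{(z,g_1)}>0$ and $\tilde w_1=0$. So $Q$ is not pairwise.

We now choose $f$ at random. Let $r_1,\dots,r_m$ be independent and uniform on $\mathcal I$. Cut $\mathcal I$ into $N$ equal intervals, let $\mathcal I_i$ be the one containing $r_i$, and put $f=(N/m)\sum_i\mathbf 1_{\mathcal I_i}$. If $F_N$ denotes the average of $F$ over products of these intervals, then

$$\int Ff^{\otimes k}=\frac{|\mathcal I|^k}{m^k}\sum_{i_1,\dots,i_k}F_N(r_{i_1},\dots,r_{i_k}).$$

This is a $V$-statistic with a bounded kernel. Its mean squared distance from $\int F$ is $O(1/m)$, uniformly in $N$. Hence, given $\delta>0$, we can fix $m$ so that, for every $N$, $|\mathbf E_{P_f}\tau-\mathbf E_Q\tau|\le\delta$ with probability at least $1/2$.

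The six distances between four points of the plane annihilate the Cayley–Menger determinant. This polynomial is nonzero when its six arguments are equal and positive, since a regular tetrahedron has positive volume. It therefore remains a nonzero polynomial after any identification of its variables. Almost surely, it vanishes at no sextuple with entries in $\{r_1,\dots,r_m\}$.

By continuity, with probability tending to one as $N\to\infty$, no four points of the plane have all their distances in $\{f>0\}$. In that case the indicator $\mathbf 1\{|\varphi_B|\le2\}$ is $P_f$-a.s. redundant in the conditional intensity, and $P_f\in\mathcal P_K$ for some $K$. Some realization of $f$ therefore has both this property and $|\mathbf E_{P_f}\tau-\mathbf E_Q\tau|\le\delta$. As $\delta$ is arbitrary, $Q$ is undetectable. ∎

## Appendix A. Moment bound and central limit theorem

Let $\Phi$ be stationary, and let
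$$Z(\Lambda)=\int_\Lambda F_1+\sum_{x\in\Phi_\Lambda}F_2(x,\Phi\setminus x),\qquad [Z]^4:=\sup_{\Lambda\subset\Delta}\mathbf EZ(\Lambda)^4<\infty.$$
We call $Z$ a *centred measure with range* $L\ge1$ if, for every bounded Borel set $\Lambda$, the variable $Z(\Lambda)$ depends only on $\Phi_{\Lambda\oplus L}$ and
$$\mathbf E\big(Z(\Lambda)\mid\Phi_{(\Lambda\oplus L)^c}\big)=0.$$
Both properties persist when $L$ increases, so centred measures form a vector space. This centring is slightly weaker than that used in [8] and [15]. We therefore include the proof of the central limit theorem, which follows those papers and Bolthausen [6].

**Lemma 8.** *Let $Z$ be a centred measure with range $L$.*

*(a) If $\Lambda$ meets $N$ cells, then $\mathbf EZ(\Lambda)^4\le C_dL^{2d}N^2[Z]^4$.*

*(b) Let $\Phi$ be ergodic. Let $\Gamma_{n,1},\dots,\Gamma_{n,J}$ be disjoint boxes made of cells, each of volume $v_n$, whose sides tend to infinity. Then*
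$$v_n^{-1/2}\big(Z(\Gamma_{n,j})\big)_{j\le J}\xrightarrow{d}\mathcal N(0,\sigma^2\mathrm{Id}),\qquad\sigma^2=\int\mathbf E[Z(\Delta)Z(x+\Delta)]\,dx=\lim_n v_n^{-1}\mathbf EZ(\Gamma_{n,1})^2.$$

*Proof.* (a) Split $\Lambda$ along the cells and expand the fourth power. A term vanishes if one of its cells is at distance more than $2L$ from the other three. At most $C_dL^{2d}N^2$ terms remain, and each is at most $[Z]^4$ by Hölder's inequality.

(b) Put $Y(x)=Z(x+\Delta)$. For each of the boxes $\Gamma$, we have $\int_\Gamma Y(x)\,dx=\int_\Delta Z(\Gamma+x)\,dx$. By (a), this differs from $Z(\Gamma)$ by $o(v_n^{1/2})$ in $L^2$.

Given $a\in\mathbb R^J$, let $\gamma_n=v_n^{-1/2}\sum_ja_j\mathbf 1_{\Gamma_{n,j}}$ and $S=\int\gamma_n(x)Y(x)\,dx$. Let $S_x$ be the part of this integral over the ball of centre $x$ and radius $L'=2L+2\sqrt d$. Conditional centring gives $\mathbf E[Y(x)e^{it(S-S_x)}]=0$. It also gives $\mathbf E[Y(0)Y(x)]=0$ for $|x|>L'$, which proves the equality of the two expressions for $\sigma^2$. Therefore

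$$\mathbf E[Se^{itS}]=\int\gamma_n(x)\,\mathbf E\big[Y(x)e^{itS}(1-e^{-itS_x})\big]dx=it\,\mathbf E\Big[e^{itS}\int\gamma_n(x)Y(x)S_x\,dx\Big]+O(t^2v_n^{-1/2}).$$

By the ergodic theorem, the last integral converges in $L^1$ to $\sigma^2|a|^2$. The characteristic function $\phi_n$ of $S$ thus satisfies $\phi_n'(t)=-t\sigma^2|a|^2\phi_n(t)+o(1)$, locally uniformly in $t$. Since $\phi_n(0)=1$, we conclude that $\phi_n(t)\to\exp(-t^2\sigma^2|a|^2/2)$. ∎
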